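\documentclass[journal]{IEEEtran}
\usepackage[cmex10]{amsmath}
\usepackage{amsfonts,amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}

\newcommand{\cA}{\mathcal{A}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newenvironment{pf}{\par\noindent\emph{Proof:}\ }{\hfill$\blacksquare$\par\medskip}

\begin{document}

\title{Unconditionally Secure Estimation on Large Distributed Databases against Active Adversaries with Vanishing Cost}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
A fixed number $k$ of parties hold databases of $n$ entries over fixed finite alphabets and want to estimate empirical averages across them. Wang, Rane, Ishwar and Sun achieved error $O(1/\sqrt m)$ with $O(m\log n)$ bits, provided that every party follows the protocol. We achieve the same error with $O(m+\log n)$ bits when $t_a$ parties deviate arbitrarily and $t_p$ others collude passively, for $3t_a+2t_p<k$. As in their work, privacy is perfect given the sampling locations and the estimates. Error is measured against one full database for each cheater, chosen without knowledge of the uncorrupted parties' data. For non-additive statistics and $m$ between a constant and $n$, the number of bits is optimal up to a constant factor. The proof shows that choosing entries after seeing a random sample has no more effect, for any convex loss, than a small Gaussian perturbation of a database. The optimal protocol uses a public table obtained by random coding, and an explicit version uses $O(m\log n)$ bits.
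\end{abstract}

\section{Introduction}

We study $k$ parties, of which the $i^{\mathrm{th}}$ holds a sequence $\bx_i=(x_{i,1},\ldots,x_{i,n})$ and wants to learn the normalized sum-type function
\begin{equation}\label{eq:f}
f_i(\bx^k)=\frac1n\sum_{l=1}^n\phi_i(x_{1,l},\ldots,x_{k,l}).
\end{equation}
Wang, Rane, Ishwar and Sun~\cite{WRIS}, building on~\cite{AZ}, let one party announce $m$ random locations and then apply secure computation~\cite{BGW} to the entries found there. Their main theorem gives expected error $\|\phi_i\|_2/\sqrt m$ with $O(m\log n)$ bits, against fewer than $k/2$ \emph{passive} parties. Distortion and cost per entry can therefore vanish together. This paper extends that theorem to \emph{active} parties, who may deviate in any way, and reduces the communication to the optimal order.

It is easy to choose the locations jointly and to evaluate the sample with an actively secure protocol. The difficulty lies between these steps. A cheater sees the locations before it supplies its entries, so its answers need not come from any database. The usual remedy is to commit to the whole input first. Naor and Nissim~\cite{NN} do this with little communication by using computationally binding commitments, and the sublinear private approximations of~\cite{FIMNSW,IW} also rest on computational assumptions. An unconditionally binding commitment to $n$ entries takes $\Omega(n)$ bits. For the median and other ranked elements, Aggarwal, Mishra and Pinkas~\cite{AMP} avoid commitments by using the structure of comparisons to reconstruct an input from a cheater's behavior. We know of no earlier protocol for general functions of the form~(\ref{eq:f}) that has unconditional active security and sends $o(n)$ bits.

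Our main result is that no commitment is needed. From the cheaters' strategy alone we construct full \emph{effective databases}. Whatever the other parties hold, each estimate is then within $\|\phi_i\|_2/\sqrt m$, in expectation, of the exact value on those databases. This is the error bound of~\cite{WRIS}, and it comes with a Gaussian tail. It holds for $t_a$ active and $t_p$ further passive parties whenever $3t_a+2t_p<k$, so the case $t_a=0$ is the adversary of~\cite{WRIS}. The protocol sends $O(m+\log n)$ bits. For passive parties that cost also follows from pairwise independent sampling~\cite{CG}. We show, however, that a single cheater can raise the error of the standard pairwise independent sampler to order $(\log m)^{-3/2}$.

The closest ideas come from robust statistics, which compares adversaries who corrupt a sample with adversaries who corrupt the population. Blanc, Lange, Malik and Tan~\cite{BLMT} use duality to show that the two are equivalent for a given statistical query algorithm. Blanc and Valiant~\cite{BV} treat arbitrary algorithms by subsampling, with a bound of order $m^4$ samples to emulate $m$. Here one effective database must serve exponentially many possible inputs of the other parties, using only $O(m)$ samples and $O(m+\log n)$ public random bits. We obtain it from a comparison inequality for convex losses (Lemma~\ref{lem:convex}). Its proof combines symmetrization with Gaussian comparison, as in vector contraction inequalities~\cite{BM,Maurer}, and treats convex functions as suprema with a drift, as in~\cite{vH}. To shorten the seed we adapt the sampling arguments of Newman~\cite{Newman} and of Lipton and Young~\cite{LY}.

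\section{Problem Formulation}\label{sec:form}

Write $[n]=\{1,\ldots,n\}$, with $n\ge2$. Party $i$ holds $\bx_i\in\cX_i^n$, where $\cX_i$ is finite. Each $\phi_i$ is a rational-valued function on $\cX:=\cX_1\times\cdots\times\cX_k$ that is not identically zero. Constants in asymptotic notation may depend on $k$, the alphabets and the $\phi_i$, but not on $m$ or $n$.

The parties communicate in synchronous rounds over private pairwise channels. They have local randomness, but no shared randomness and no broadcast channel. A computationally unbounded adversary fixes in advance a set $A$ of at most $t_a$ active parties and at most $t_p$ further passive parties. Let $T$ be the set of all these parties. The adversary sees everything that $T$ sees and controls $A$. In each round it may wait for its incoming messages before sending.

\emph{Privacy:}
A \emph{sampling table} is a public list $L^1,\ldots,L^N\in[n]^M$. It defines the following \emph{sampling experiment}, run by a trusted party.
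\begin{enumerate}
\item A uniform seed $S\in[N]$ is announced. Let $L=L^S$.
\item Each party $i\notin A$ submits $x_{i,L_1},\ldots,x_{i,L_M}$. The adversary, knowing $S$ and $\bx_T$, submits any $M$ letters for each party in $A$.
\item Party $i$ receives $\hat F_i$, the average of $\phi_i$ over the $M$ submitted $k$-tuples.
\end{enumerate}
A protocol is \emph{perfectly secure} if every adversary against it has a counterpart in the experiment with the following property. For all $\bx^k$, the joint distribution of the adversary's output and the outputs of the parties outside $A$ is the same in the protocol and in the experiment. In particular, cheaters cannot block the output. When $A$ is empty this is unconditional protocol privacy in the sense of~\cite[Sec.~VI]{WRIS}, where the locations also count as part of the output. Section~\ref{sec:privacy} considers what the estimates themselves reveal.

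\emph{Accuracy:}
Perfect security does not by itself connect $\hat F_i$ with $f_i$, because the cheaters never submit databases. Let $\cA:=\prod_{i\in A}\cX_i$, a single letter if $A$ is empty. Once the adversary's coins and $\bx_T$ are fixed, its submission is given by a \emph{rule} $\alpha:[N]\to\cA^M$. An \emph{extractor} is a randomized map from $(A,\alpha,S)$ to \emph{effective databases} $\bX^*\in\cA^n$. It sees neither the uncorrupted parties' data nor any estimate. Define
\[
\Delta_i:=\hat F_i-f_i(\bX^*,\bx_{\bar A}),\qquad e_i:=\sup E|\Delta_i|,
\]
where $\bar A$ is the complement of $A$ and the supremum is over adversaries and databases. Thus a small $e_i$ says that cheating achieves little more than replacing one's database beforehand, which no protocol can prevent. When $t_a=0$, $e_i$ is the maximum expected absolute error of~\cite{WRIS}.

Our bounds use the norm
\[
\|\phi\|_A:=\max_b\Big(\sum_{a\in\cA}\phi(a,b)^2\Big)^{1/2},
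\]
where $b$ ranges over the letters of the parties outside $A$. It is at most $\|\phi\|_2:=(\sum_{x\in\cX}\phi(x)^2)^{1/2}$.

\emph{Communication Cost:}
A protocol prescribes the length of each message, and a missing or malformed message is replaced by a default. The rate $R$ is the total number of prescribed bits divided by $n$.

\section{Main Results}

We begin with fully connected networks.

\begin{thm}\label{thm:main}
Let $3t_a+2t_p<k$ and $m\in[n]$. For any normalized sum-type functions $f_1,\ldots,f_k$, there are a sampling table with $M=128m$, an extractor, and a perfectly secure protocol of rate
\begin{equation}\label{eq:rate}
R=\frac{O(m+\log n)}{n}
\end{equation}
such that, for every adversary, all databases and every $i$,
\begin{equation}\label{eq:main}
E\exp\Big(\frac{m\Delta_i^2}{2\|\phi_i\|_A^2}\Big)\le\frac85 .
\end{equation}
Consequently $e_i\le\|\phi_i\|_2/\sqrt m$, and for all $\delta>0$,
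\[
\Pr\big[|\Delta_i|\ge\delta\big]\le\frac85\exp\Big(-\frac{m\delta^2}{2\|\phi_i\|_A^2}\Big).
\]
With the table of all $M$-tuples, which needs no storage, the same guarantees hold at rate $O(m\log n)/n$.
\end{thm}

\begin{pf}
Section~\ref{sec:est} supplies the table and the extractor, and Section~\ref{sec:prot} supplies the protocol. Appendix~\ref{app:main} combines them.
\end{pf}

\begin{cor}
If $3t_a+2t_p<k$, then perfect security is compatible with $R\to0$ and $e_i\to0$ for all $i$ as $n\to\infty$.
\end{cor}

\begin{pf}
Take any $m\to\infty$ with $m=o(n)$.
\end{pf}

The table that achieves~(\ref{eq:rate}) has $2^{O(m)}n^{O(1)}$ rows, and we claim no efficiency for its extractor. If a mean-square bound is enough, both can be made polynomial.

\begin{thm}\label{thm:poly}
Let $3t_a+2t_p<k$ and $m\in[n]$. For a suitable $N=O(n^6\log n)$, draw $N$ rows independently and uniformly from $[n]^{128m}$. With probability at least $1-2^{-n}$, this table admits an extractor that runs in time polynomial in $n$, given the $N$ values of $\alpha$, and guarantees
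\[
E[\Delta_i^2]\le\|\phi_i\|_A^2/m
\]
for every adversary, all databases and every $i$. The corresponding protocol is perfectly secure and has rate~(\ref{eq:rate}).
\end{thm}

\begin{pf}
See Appendix~\ref{app:poly}.
\end{pf}

Known two-party lower bounds show that~(\ref{eq:rate}) has the best possible order, even with no security requirement. Call $\phi$ \emph{additive} if it has the form $\sum_j\psi_j(x_j)$.

\begin{thm}\label{thm:lower}
If $\phi_i$ is not additive, there is a constant $m_0$ with the following property. For $m_0\le m\le n$, every protocol that has maximum expected absolute error at most $\|\phi_i\|_2/\sqrt m$ for $f_i$, when no party is corrupted, sends $\Omega(m+\log n)$ bits.
\end{thm}

\begin{pf}
See Appendix~\ref{app:lower}.
\end{pf}

The last result of this section covers partially connected networks. For $t_a=0$ its condition is that of~\cite[Thm.~2]{WRIS}.

\begin{thm}\label{thm:net}
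Theorems~\ref{thm:main} and~\ref{thm:poly} remain true on any network whose minimum vertex-cut is greater than $2t_a+t_p$.
\end{thm}

\begin{pf}
See Appendix~\ref{app:net}.
\end{pf}

\section{Effective Databases and Function Estimation}\label{sec:est}

Fix $A$. We represent both samples and databases by vectors indexed by $[n]\times\cA$, with standard basis $\mathbf 1_{l,a}$. For locations $L\in[n]^M$, answers $\ba\in\cA^M$ and a database $\bx\in\cA^n$, put
\[
\mu_{L,\ba}:=\frac1M\sum_{j=1}^M\mathbf 1_{L_j,a_j},\qquad
p_{\bx}:=\frac1n\sum_{l=1}^n\mathbf 1_{l,x_l}.
\]
The convex hull of the vectors $p_{\bx}$ is
\[
K:=\Big\{p\ge0:\ \sum_a p(l,a)=\frac1n\ \text{ for all }l\Big\}.
\]
To \emph{round} $p\in K$ means to draw a database whose entries are independent, the $l^{\mathrm{th}}$ being $a$ with probability $np(l,a)$.

\subsection{Entries Chosen after Sampling}

Let $\gamma_{j,a}$ be independent standard Gaussian variables, independent of $L$, and let
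\[
G_L:=\frac{\sqrt{2\pi}}{M}\sum_{j=1}^M\sum_{a\in\cA}\gamma_{j,a}\mathbf 1_{L_j,a}.
\]
The next lemma compares the worst answers to a random sample with this Gaussian vector, which does not depend on the answers.

\begin{lem}\label{lem:convex}
If $L$ is uniform on $[n]^M$, then for every convex function $\Psi:\mathbb R^{[n]\times\cA}\to[0,\infty)$,
\[
E\Big[\max_{\ba\in\cA^M}\ \min_{p\in K}\ \Psi(\mu_{L,\ba}-p)\Big]\le E\,\Psi(G_L).
\]
\end{lem}

\begin{pf}
See Appendix~\ref{app:convex}.
\end{pf}

The vectors $\mu_{L,\ba}$ and $p$ are far apart in total variation when $M\ll n$. The lemma says that they are nevertheless close under any fixed loss that is insensitive to $G_L$.

\subsection{Obtaining an Effective Database}

From now on $M=128m$ with $m\in[n]$. Each index $i$ and each value of $\bx_{\bar A}$ define a \emph{test}
\[
w(l,a):=\phi_i(a,x_{\bar A,l})/\|\phi_i\|_A .
\]
Let $\cW$ be the set of these tests. Then $|\cW|\le k|\cX|^n$, and each test satisfies
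\begin{equation}\label{eq:test}
\sum_a w(l,a)^2\le1\quad\text{for all }l.
\end{equation}
For the test that corresponds to $i$ and the actual data,
\begin{equation}\label{eq:delta}
\Delta_i/\|\phi_i\|_A=\ip{w}{\mu_{L^S,\alpha(S)}-p_{\bX^*}}.
\end{equation}
For a distribution $\nu$ on $\cW$, define
\begin{align*}
\ell_w(L,\ba,\bx)&:=\exp\Big(\frac m2\ip{w}{\mu_{L,\ba}-p_{\bx}}^2\Big),\\
C_\nu(L)&:=\max_{\ba\in\cA^M}\ \min_{\bx\in\cA^n}\ \sum_w\nu(w)\,\ell_w(L,\ba,\bx).
\end{align*}
Since $|w(l,a)|\le1$, both quantities lie in $[1,e^{2m}]$. The value $C_\nu(L)$ is the loss of an extractor that knows a prior $\nu$ on the unseen data.

\begin{lem}\label{lem:prior}
If $L$ is uniform on $[n]^M$, then $E\,C_\nu(L)\le3/2$ for every $A$ and $\nu$.
\end{lem}

\begin{pf}
See Appendix~\ref{app:prior}.
\end{pf}

Call a table \emph{good} if $\frac1N\sum_sC_\nu(L^s)\le8/5$ for every $A$ and every $\nu$. By Lemma~\ref{lem:prior}, the table of all $M$-tuples is good. For a good table, the prior can be removed.

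\begin{lem}\label{lem:extract}
A good table admits an extractor such that, for every $A$, every rule $\alpha$ and every $w\in\cW$,
\[
E\,\ell_w\big(L^S,\alpha(S),\bX^*\big)\le8/5 .
\]
\end{lem}

\begin{pf}
Fix $A$ and $\alpha$. Consider the finite zero-sum game in which the minimizer picks a map $\chi:[N]\to\cA^n$, the maximizer picks $w\in\cW$, and the payoff is
\[
\frac1N\sum_s\ell_w\big(L^s,\alpha(s),\chi(s)\big).
\]
Against a mixed strategy $\nu$, the minimizer can optimize each $\chi(s)$ separately and pay at most $\frac1N\sum_sC_\nu(L^s)\le8/5$. By the minimax theorem, one distribution on maps pays at most $8/5$ against every $w$. The extractor draws $\chi$ from it and outputs $\chi(S)$.
\end{pf}

The effective databases depend on what the cheaters would have answered on other seeds. This is why they can contain far more information than the cheaters ever send.

\subsection{Shortening the Seed}

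Announcing a row of the full table takes $M\log n$ bits. Far fewer rows suffice.

\begin{lem}\label{lem:table}
There is a good table with $\log N=O(m+\log n)$.
\end{lem}

\begin{pf}
See Appendix~\ref{app:table}.
\end{pf}

A table that is accurate against passive parties need not be accurate against active ones. Let $n=2^r$ and $M=2^d$, and identify $[n]$ with the field of $n$ elements. The standard pairwise independent sampler takes the locations $\beta j+\beta'$, where $\beta,\beta'$ are uniform and $j$ runs over a fixed $d$-dimensional $\mathbb F_2$-subspace. Its seed has $2\log_2n$ bits, and on fixed databases its root-mean-square error is at most $\max|\phi_i|/\sqrt M$.

\begin{prop}\label{prop:attack}
Let $n=2^r$ and $M=2^d$ with $r\ge d+2$, and identify $[n]$ with $\mathbb F_2^r$. Suppose that each row of the table lists the values of an affine map $\mathbb F_2^d\to\mathbb F_2^r$. Let $\phi_i=x_1x_2$, with $\cX_1=\cX_2=\{\pm1\}$, and let $t_a\ge1$. Then every extractor has
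\[
e_i\ge\frac{1}{\sqrt2\,(d+2)^{3/2}} .
\]
\end{prop}

\begin{pf}
See Appendix~\ref{app:attack}.
\end{pf}

\section{Protocols}\label{sec:prot}

We use the following result of Fitzi, Hirt and Maurer~\cite{FHM}, which extends~\cite{BGW} to mixed adversaries.

\emph{Secure evaluation:}
Fix $k$, $t_a$ and $t_p$ with $3t_a+2t_p<k$. Any Boolean circuit can be evaluated over private channels, without broadcast, so as to emulate perfectly a trusted party that collects the inputs and delivers each party's output. The evaluation proceeds gate by gate over a fixed finite field. Its communication is therefore linear in the size of the circuit, counting input and output wires.

If the active parties supply field elements other than $0$ and $1$, these are first mapped to bits by raising them to the order of the multiplicative group. This costs a constant number of gates per input.

\subsection{The Two-Stage Protocol}

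The protocol is the same for every table.
\begin{enumerate}
\item Each party draws a uniform element of $\mathbb Z_N$. By secure evaluation, all parties learn the sum $S$ of these elements modulo $N$.
\item Each party reads its entries at the locations $L^S$. By a second secure evaluation, party $i$ learns the sum of $\phi_i$ over the $M$ submitted tuples. It divides this sum by $M$.
\end{enumerate}
Any bit string that does not encode a letter is read as a default letter.

The first circuit performs $O(1)$ additions and conditional subtractions on numbers of $O(\log N)$ bits, so it has size $O(\log N)$. In the second circuit, a fixed rescaling and shift make each value of $\phi_i$ a bounded nonnegative integer, computed by $O(1)$ gates. These integers are summed by a binary tree of adders. Level $h$ of the tree has $\lceil M/2^h\rceil$ adders of size $O(h)$, so the tree has size $O(M)$. The protocol therefore sends
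\begin{equation}\label{eq:cost}
O(M+\log N)\ \text{bits}.
\end{equation}

\subsection{Comparison of Protocols}

Table~\ref{tab:comp} compares the three choices of table with the protocols of~\cite{WRIS}. All four have $e_i\le\|\phi_i\|_2/\sqrt m$. The short table and the polynomial table are fixed once, like a codebook, and are known to the adversary.

\begin{table*}[!t]
\centering
\caption{Protocols with expected error at most $\|\phi_i\|_2/\sqrt m$}\label{tab:comp}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|}
\hline
Protocol & Adversary & Total bits & Stored rows & Further guarantee\\
\hline\hline
Wang et al.~\cite{WRIS} & $t_a=0$, $2t_p<k$ & $O(m\log n)$ & none & Gaussian tail\\
\hline
Full table (Theorem~\ref{thm:main}) & $3t_a+2t_p<k$ & $O(m\log n)$ & none & Gaussian tail\\
\hline
Short table (Theorem~\ref{thm:main}) & $3t_a+2t_p<k$ & $O(m+\log n)$ & $2^{O(m)}n^{O(1)}$ & Gaussian tail\\
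\hline
Polynomial table (Theorem~\ref{thm:poly}) & $3t_a+2t_p<k$ & $O(m+\log n)$ & $n^{O(1)}$ & polynomial-time extractor\\
\hline
\end{tabular}
\end{table*}

\section{Privacy of the Approximation}\label{sec:privacy}

An estimate together with its locations can reveal something that the exact value does not~\cite{FIMNSW,WRIS}. Effective databases let us control this as well, and obtain security in the usual simulation sense for a task that makes no mention of sampling.

For an integer $J\ge1$, consider the following \emph{ideal computation}. Every party gives a full database to a trusted party, the active parties choosing theirs freely. Party $i$ receives
\[
Q_i:=\lfloor Jf_i+U_i\rfloor/J,
\]
where $f_i$ is the exact value on the submitted databases and the $U_i$ are independent and uniform on $[0,1)$. Always $|Q_i-f_i|<1/J$, and $Q_i$ depends on the data only through $f_i$. Masking sampling error by noise or random rounding is a familiar device~\cite{FIMNSW,ILPS}. The extractor is what makes it work against active parties.

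\begin{thm}\label{thm:sim}
Let $3t_a+2t_p<k$ and $1\le J\le m\le n$. There is a protocol of rate~(\ref{eq:rate}) such that every adversary has a counterpart in the ideal computation with the following property. For all databases, the two joint distributions of the adversary's output and the outputs of the parties outside $A$ are within total variation distance
\[
\eta:=\frac{J}{\sqrt m}\sum_{i=1}^k\|\phi_i\|_2+\frac km .
\]
\end{thm}

\begin{pf}
See Appendix~\ref{app:sim}.
\end{pf}

For example, $m=\lceil n^{4/5}\rceil$ and $J=\lfloor n^{1/5}\rfloor$ make the rate, the distortion and $\eta$ all $O(n^{-1/5})$. This security error vanishes polynomially, and we do not claim that it is negligible in the cryptographic sense.

\section{Concluding Remarks}

For a fixed number of parties with $3t_a+2t_p<k$, normalized sum-type functions can be estimated against active adversaries with $O(m+\log n)$ bits and error $O(1/\sqrt m)$. For non-additive functions and $m_0\le m\le n$, this order of communication is needed even when all parties are honest. Lemmas~\ref{lem:convex}--\ref{lem:table} make no use of the corruption threshold, so they apply to any secure realization of the sampling experiment.

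Two questions remain. The first is to find an explicit good table with a seed of $O(m+\log n)$ bits, for instance by walks on expanders. Proposition~\ref{prop:attack} shows that pairwise independence alone does not suffice. The second is to determine the best dependence of the error on the cheaters' alphabet, since $\|\phi\|_A$ can be as large as $\sqrt{|\cA|}\max|\phi|$.

\appendices
\renewcommand{\theequation}{\thesection.\arabic{equation}}
\makeatletter\@addtoreset{equation}{section}\makeatother

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Run the protocol of Section~\ref{sec:prot} with the table of Lemma~\ref{lem:table}. The cost~(\ref{eq:cost}) is then $O(m+\log n)$. With the full table, $N=n^M$ and the cost is $O(m\log n)$.

\emph{Security.}
The two secure evaluations run one after the other. By sequential composition~\cite{Canetti}, each may be replaced by its trusted party without changing the joint distribution of the outputs. In the first evaluation, the contributions of $T$ are chosen independently of those of the uncorrupted parties, of whom there is at least one. Hence $S$ is uniform and independent of the adversary's coins, among which we count the contributions drawn by passive parties. What remains is exactly the sampling experiment. This argument applies to every table.

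\emph{Accuracy.}
Fix the databases and condition on the adversary's coins. The rule $\alpha$ is then fixed and $S$ is still uniform. Both tables are good, so Lemma~\ref{lem:extract} and~(\ref{eq:delta}) give~(\ref{eq:main}) conditionally, and hence on average. By Jensen's inequality,
\[
E[\Delta_i^2]\le\frac{2\ln(8/5)\,\|\phi_i\|_A^2}{m}\le\frac{\|\phi_i\|_2^2}{m},
\]
which bounds $e_i$. Markov's inequality applied to~(\ref{eq:main}) gives the tail bound.

\section{Proof of Theorem~\ref{thm:poly}}\label{app:poly}

Security and rate follow as in Appendix~\ref{app:main}. We first identify a property of the random table and then construct the extractor.

Fix $A$, and let $\mathcal S$ be the set of positive semidefinite matrices of trace one indexed by $[n]\times\cA$. For $W\in\mathcal S$, put
\[
D_W(L):=\max_{\ba}\min_{p\in K}\ (\mu_{L,\ba}-p)^{\mathsf T}W(\mu_{L,\ba}-p)\in[0,2].
\]
For uniform $L$, Lemma~\ref{lem:convex} gives
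\[
E\,D_W(L)\le E\big[G_L^{\mathsf T}WG_L\big]=\frac{2\pi}{Mn}<\frac1{20mn}.
\]
Since $\|\mu_{L,\ba}-p\|_1\le2$, changing each entry of $W$ by at most $\delta$ changes $D_W$ by at most $4\delta$. The entries of $W$ lie in $[-1,1]$. So $\mathcal S$ has a subset of size $\exp(O(n^2\log n))$ that approximates every member entrywise to within $1/(160mn)$.

For each matrix in this subset, Hoeffding's inequality (stated in Appendix~\ref{app:table}) shows that the table average of $D_W$ exceeds $1/(10mn)$ with probability at most $\exp(-N/(800m^2n^2))$. Take a union bound over the subset and over $A$. For a suitable $N=O(n^6\log n)$, with probability at least $1-2^{-n}$,
\begin{equation}\label{eq:spectral}
\frac1N\sum_sD_W(L^s)\le\frac1{10mn}+\frac1{40mn}=\frac1{8mn}
\end{equation}
for every $A$ and every $W\in\mathcal S$.

Given $\alpha$, write $\mu_s=\mu_{L^s,\alpha(s)}$. For $(p_1,\ldots,p_N)\in K^N$, let
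\[
\Sigma:=\frac1N\sum_s(\mu_s-p_s)(\mu_s-p_s)^{\mathsf T}.
\]
The function $\operatorname{tr}(W\Sigma)$ is continuous, convex in $(p_s)$ and linear in $W$, and both variables range over compact convex sets. The minimax theorem~\cite{Sion} and~(\ref{eq:spectral}) give
\[
\min_{(p_s)}\lambda_{\max}(\Sigma)=\max_{W\in\mathcal S}\min_{(p_s)}\operatorname{tr}(W\Sigma)\le\frac1{8mn}.
\]
Now $\sqrt{\lambda_{\max}(\Sigma)}$ is the spectral norm of the matrix with columns $(\mu_s-p_s)/\sqrt N$. It is a convex Lipschitz function on a product of simplices of polynomial dimension. The ellipsoid method~\cite{GLS} therefore finds, in polynomial time, a point with $\lambda_{\max}(\Sigma)\le1/(2mn)$ and with all $np_s(l,a)$ dyadic rationals. The extractor computes such a point from $\alpha$ alone and rounds $p_S$ to obtain $\bX^*$.

Let $w$ be a test. By~(\ref{eq:test}), $\|w\|_2^2\le n$ and $|w(l,a)-w(l,a')|\le\sqrt2$. Given $S$, the rounding error $\ip{w}{p_S-p_{\bX^*}}$ is thus a sum of $n$ independent centered terms, each of variance at most $1/(2n^2)$. Hence
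\[
E\ip{w}{\mu_S-p_{\bX^*}}^2\le w^{\mathsf T}\Sigma w+\frac1{2n}\le\frac1{2m}+\frac1{2n}\le\frac1m .
\]
Equation~(\ref{eq:delta}) and averaging over the adversary's coins finish the proof.

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Write $\phi=\phi_i$. Suppose that the effect of changing any one argument of $\phi$ never depended on the other arguments. Changing the arguments one at a time would then show that $\phi$ is additive. So there are a party $j$, letters $a_\pm\in\cX_j$, and tuples $b_\pm$ of letters of the other parties such that
\[
\phi(a_u,b_v)=c_0+c_1u+c_2v+\kappa uv,\qquad u,v\in\{\pm1\},
\]
with $\kappa\ne0$.

Let Alice hold $\mathbf u\in\{\pm1\}^d$ and Bob hold $\mathbf v\in\{\pm1\}^d$, where $1\le d\le n/2$. Alice simulates party $j$ and Bob simulates all the others. Their databases encode $\rho=\lfloor n/(2d)\rfloor$ copies of $(\mathbf u,-\mathbf u)$ and of $(\mathbf v,-\mathbf v)$ respectively, padded with fixed letters. The linear terms cancel, so
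\[
f_i=\text{const}+\kappa\,\frac{2\rho d}{n}\,\frac{\ip{\mathbf u}{\mathbf v}}{d},\qquad\frac{2\rho d}n\ge\frac12 .
\]
Put $B=6\|\phi\|_2/|\kappa|$, which is at least $6$. By Markov's inequality, one of the two players learns $\ip{\mathbf u}{\mathbf v}/d$ to within $B/\sqrt m$ with probability at least $2/3$.

First take $d=\lfloor m/B^2\rfloor$. With one more bit, the players distinguish $\ip{\mathbf u}{\mathbf v}\ge2\sqrt d$ from $\ip{\mathbf u}{\mathbf v}\le-2\sqrt d$. This is the gap-Hamming problem, which requires $\Omega(d)$ bits at error probability $1/3$~\cite{CR}. So $\Omega(m)$ bits are sent.

Next take $d=\lfloor n/2\rfloor$, and restrict $\mathbf u,\mathbf v$ to a code of $2^{\Omega(d)}$ words whose pairwise inner products are at most $d/2$. Such a code exists by the Gilbert--Varshamov bound. If $m>16B^2$, the players decide whether $\mathbf u=\mathbf v$. With private coins, equality of $\Omega(n)$-bit strings requires $\Omega(\log n)$ bits~\cite{KN}. For large enough $m_0$, the larger of the two bounds is $\Omega(m+\log n)$.

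\section{Proof of Theorem~\ref{thm:net}}\label{app:net}

Dolev, Dwork, Waarts and Yung~\cite{DDWY} prove the following. Suppose that two parties are joined by two-way wires, that the adversary reads at most $\sigma$ wires, and that it controls at most $\rho\le\sigma$ of those it reads. Then $\sigma+\rho+1$ wires suffice to transmit a message with perfect secrecy and no error. For a fixed number of wires, the cost is constant per message bit.

By Menger's theorem, any two non-adjacent parties are joined by $2t_a+t_p+1$ internally disjoint paths. Use these as wires, with $\sigma=t_a+t_p$ and $\rho=t_a$, to replace each missing channel.

If neither endpoint is active, the message arrives intact. If neither is corrupted, the adversary's view of the transmission is also independent of the message. If an endpoint is corrupted, an adversary on the complete network can simulate the transmission itself. It knows the message when the sender follows the protocol, and when the sender is active it sends whatever the simulated receiver decodes. Thus every attack is reproduced exactly on the complete network, and the cost grows by a constant factor.

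\section{Proof of Lemma~\ref{lem:convex}}\label{app:convex}

We use the Sudakov--Fernique inequality in the following form~\cite[Thm.~2.2.3]{AT}. Let $(Y_t)$ and $(Z_t)$ be almost surely bounded Gaussian processes with $EY_t=EZ_t$ and $\operatorname{Var}(Y_t-Y_{t'})\le\operatorname{Var}(Z_t-Z_{t'})$ for all $t,t'$. Then $E\sup_tY_t\le E\sup_tZ_t$.

\emph{Reduction to piecewise affine losses.}
All the vectors $\mu_{L,\ba}-p$ lie in the $\ell_1$ ball of radius $2$. On that ball, $\Psi$ is uniformly approximated by maxima of finitely many affine functions that lie below $\Psi$ everywhere. It therefore suffices to prove the inequality for
\[
\Psi(v)=\max_{(g,c)\in\mathcal C}\big(\ip gv-c\big),
\]
where $\mathcal C$ is the convex hull of finitely many pairs. The argument below does not need this function to be nonnegative.

\emph{Duality.}
Let $h_l(g):=\max_ag(l,a)$ and $\bar h(g):=\frac1n\sum_lh_l(g)$. Then
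\[
\max_{p\in K}\ip gp=\bar h(g),\qquad
\max_{\ba}\ip g{\mu_{L,\ba}}=\frac1M\sum_jh_{L_j}(g).
\]
Exchange the minimum over $K$ with the maximum over $\mathcal C$ by the bilinear minimax theorem, and then maximize over $\ba$. The left side of the lemma becomes
\[
\Gamma:=E\max_{(g,c)\in\mathcal C}\Big[\frac1M\sum_jh_{L_j}(g)-\bar h(g)-c\Big].
\]

\emph{Symmetrization.}
Let $L'$ be an independent copy of $L$, and let $\sigma_j$ be independent uniform signs. We have $\bar h(g)=E\,h_{L'_j}(g)$, and exchanging $L_j$ with $L'_j$ preserves the joint distribution. Jensen's inequality gives
\begin{align*}
\Gamma&\le E\max_{\mathcal C}\Big[\frac1M\sum_j\sigma_j\big(h_{L_j}(g)-h_{L'_j}(g)\big)-c\Big]\\
&\le2\,E\max_{\mathcal C}\Big[\frac1M\sum_j\sigma_jh_{L_j}(g)-\frac c2\Big].
\end{align*}
A standard Gaussian $\gamma_j$ can be written as $\sigma_j|\gamma_j|$, with independent factors and $E|\gamma_j|=\sqrt{2/\pi}$. A second use of Jensen's inequality gives $\Gamma\le E\max_{\mathcal C}Y_{g,c}$, where
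\[
Y_{g,c}:=\frac{\sqrt{2\pi}}M\sum_j\gamma_jh_{L_j}(g)-c .
\]

\emph{Comparison.}
Condition on $L$, and let $Z_{g,c}:=\ip g{G_L}-c$. Both processes have mean $-c$. For every $l$,
\[
\big(h_l(g)-h_l(g')\big)^2\le\sum_a\big(g(l,a)-g'(l,a)\big)^2 .
\]
Set $l=L_j$, sum over $j$ and multiply by $2\pi/M^2$. The result is
\[
\operatorname{Var}(Y_{g,c}-Y_{g',c'})\le\operatorname{Var}(Z_{g,c}-Z_{g',c'}).
\]
Hence $\Gamma\le E\max_{\mathcal C}Z_{g,c}=E\,\Psi(G_L)$.

\section{Proof of Lemma~\ref{lem:prior}}\label{app:prior}

Fix $L$, $\ba$, $p\in K$ and a test $w$, and let $\bX$ be a rounding of $p$. Put $z=\ip w{\mu_{L,\ba}-p}$ and $\xi=\ip w{p-p_{\bX}}$. By~(\ref{eq:test}), $\xi$ is a sum of $n$ independent centered terms, each confined to an interval of length $\sqrt2/n$. Hoeffding's lemma~\cite{Hoeffding} gives $Ee^{\theta\xi}\le e^{\theta^2/(4n)}$ for all real $\theta$. With $\zeta$ an independent standard Gaussian, and using $m\le n$,
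\begin{align*}
E\,\ell_w(L,\ba,\bX)&=E\exp\big(\sqrt m\,\zeta(z+\xi)\big)\\
&\le E\exp\big(\sqrt m\,\zeta z+\zeta^2/4\big)=\sqrt2\,e^{mz^2}.
\end{align*}
The distribution of $\bX$ does not depend on $w$, and a minimum is at most an average. Therefore $C_\nu(L)\le\max_{\ba}\min_{p\in K}\Psi(\mu_{L,\ba}-p)$ for the convex function
\[
\Psi(v):=\sqrt2\sum_w\nu(w)\exp\big(m\ip wv^2\big).
\]
Given $L$, the variable $\ip w{G_L}$ is a centered Gaussian. By~(\ref{eq:test}), its variance is at most $2\pi/M$. Lemma~\ref{lem:convex} now yields
\[
E\,C_\nu(L)\le\sqrt2\Big(1-\frac{4\pi m}M\Big)^{-1/2}=\Big(\frac{2}{1-\pi/32}\Big)^{1/2}<\frac32 .
\]

\section{Proof of Lemma~\ref{lem:table}}\label{app:table}

Hoeffding's inequality~\cite{Hoeffding} concerns an average of $H$ independent variables with values in $[0,B]$. It states that the average exceeds its mean by $\delta$ with probability at most $\exp(-2H\delta^2/B^2)$, and the same bound holds for the lower tail. We apply it twice, with $B=e^{2m}$.

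First we reduce to finitely many priors. Fix $A$ and $\nu$. There are at most $n^M|\cX|^{M+n}=\exp(O(n\log n))$ triples $(L,\ba,\bx)$. Draw $H$ independent tests from $\nu$, and let $\nu'$ be their empirical distribution. For some $H=O(B^2n\log n)$ that does not depend on $A$ or $\nu$, a union bound shows that with positive probability
\[
\Big|\sum_w\big(\nu(w)-\nu'(w)\big)\ell_w(L,\ba,\bx)\Big|\le\frac1{40}
\]
for all triples. For such a $\nu'$ we have $|C_\nu(L)-C_{\nu'}(L)|\le1/40$ for every $L$.

The number of pairs $(A,\nu')$, with $\nu'$ the empirical distribution of $H$ tests, is at most $2^k(k|\cX|^n)^H=\exp(O(nH))$. Draw $N$ independent uniform rows. By Lemma~\ref{lem:prior}, for each such pair,
\[
\Pr\Big[\frac1N\sum_sC_{\nu'}(L^s)>\frac32+\frac1{20}\Big]\le\exp\Big(-\frac N{200B^2}\Big).
\]
For a suitable $N=O(B^2nH)=O(e^{8m}n^2\log n)$, some table avoids all these events. For that table and every $A$ and $\nu$,
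\[
\frac1N\sum_sC_\nu(L^s)\le\frac32+\frac1{20}+\frac1{40}<\frac85 .
\]

\section{Proof of Proposition~\ref{prop:attack}}\label{app:attack}

Let party~1 be the only corrupted party, and let it be active. For $h\in[d+2]$, consider the database $y^h_l=(-1)^{l_h}$ for party~2, where $l_h$ is the $h^{\mathrm{th}}$ bit of $l$.

Fix a row $L$. We claim that there is a nonempty set $I\subseteq[d+2]$ of even size $s$ such that $\prod_{h\in I}y^h_l$ is constant on the row. Indeed, these requirements impose $d+1$ homogeneous linear equations over $\mathbb F_2$ on the $d+2$ indicator variables of $I$.

For $z$ uniform on $\{\pm1\}^s$, let $E_0=E|\sum_hz_h|$, and let
\[
\beta:=\Big|E\Big[\big|\textstyle\sum_hz_h\big|\prod_hz_h\Big]\Big|
=2^{-s}\Big|\displaystyle\sum_{j=0}^s(-1)^j\binom sj|s-2j|\Big| .
\]
The last sum is an $s^{\mathrm{th}}$ finite difference of $j\mapsto|s-2j|$. The centered second difference of this function is $4$ at $j=s/2$ and zero elsewhere. Hence
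\[
\beta=2^{2-s}\binom{s-2}{s/2-1}\ge\frac1{\sqrt{2s}} .
\]
Split $\{\pm1\}^s$ into two classes according to $\prod_hz_h$. On one of them, the mean of $|\sum_hz_h|$ is $E_0+\beta$.

Choose $\theta\in\{\pm1\}^I$ uniformly among the vectors that put $(\theta_hy^h_l)_{h\in I}$ in this class for all $l$ in the row. For each such $l$, that vector is uniform on the class. So some $\theta$ satisfies
\[
\frac1M\sum_j\Big|\sum_{h\in I}\theta_hy^h_{L_j}\Big|\ge E_0+\beta .
\]
Party~1 submits the sign of the inner sum as its $j^{\mathrm{th}}$ letter, breaking ties arbitrarily. Let $\hat F(y^h)$ be the resulting estimate when party~2 holds $y^h$. Then $\sum_{h\in I}\theta_h\hat F(y^h)\ge E_0+\beta$. On the other hand, every database $\bx$ for party~1 satisfies
\[
\sum_{h\in I}\theta_hf_i(\bx,y^h)\le\frac1n\sum_l\Big|\sum_{h\in I}\theta_hy^h_l\Big|=E_0 .
\]
Thus, for every row and every $\bx$,
\[
\sum_{h=1}^{d+2}\big|\hat F(y^h)-f_i(\bx,y^h)\big|\ge\frac1{\sqrt{2(d+2)}} .
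\]
The joint distribution of $(S,\bX^*)$ does not depend on party~2's database. Taking expectations and choosing the worst $h$ proves the claim.

\section{Proof of Theorem~\ref{thm:sim}}\label{app:sim}

Use the table of Theorem~\ref{thm:main} or of Theorem~\ref{thm:poly}, and modify the second circuit as follows. Let $b=\lceil\log_2m\rceil$. For each $i$, every party inputs $b$ random bits. Their bitwise sum modulo two gives the binary digits of a number $U'_i\in[0,1)$. Party $i$ receives only $\lfloor J\hat F_i+U'_i\rfloor$, and divides it by $J$. The additional arithmetic involves numbers of $O(\log(2m))$ bits and needs $O(\log^2(2m))=O(m)$ gates, so the rate is unchanged in order.

As in Appendix~\ref{app:main}, replace both evaluations by trusted parties. Since some party is uncorrupted, the $U'_i$ are independent and uniform on the multiples of $2^{-b}$ in $[0,1)$. They are also independent of the submitted letters and of all that the adversary has seen before the output.

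The ideal adversary draws coins for this adversary, which together with $\bx_T$ determine $\alpha$. It draws $S$, runs the extractor, and submits $\bX^*$. It then runs the adversary with those coins and seed $S$, handing it $(Q_i)_{i\in T}$ as the result of the second evaluation.

Couple the two executions by using the same coins and seed, and by setting $U'_i=2^{-b}\lfloor2^bU_i\rfloor$. Condition on $\hat F_i$ and $\bX^*$, and write $f_i=f_i(\bX^*,\bx_{\bar A})$. The map $u\mapsto\lfloor J\hat F_i+u\rfloor$ has at most one jump in $[0,1)$, so
\[
\Pr\big[\lfloor J\hat F_i+U'_i\rfloor\ne\lfloor J\hat F_i+U_i\rfloor\big]\le2^{-b}\le1/m .
\]
Since $U_i$ is uniform, we also have
\[
\Pr\big[\lfloor J\hat F_i+U_i\rfloor\ne\lfloor Jf_i+U_i\rfloor\big]\le J|\Delta_i| .
\]
Average these bounds, use $E|\Delta_i|\le\|\phi_i\|_2/\sqrt m$, and sum over $i$. All $k$ delivered values agree except with probability at most $\eta$. When they agree, so do the outputs of the two executions.

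\end{document}
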